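\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand\Var{\mathbf{Var}}
\newcommand\Gap{\mathbf{Gap}}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}

\title{The Exponent in the Spectral Gap of Parallel Tempering\\ Is the Depth of a Word}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel tempering is a standard remedy for slow mixing on multimodal distributions. The general lower bounds on its spectral gap raise a bottleneck ratio to a power that is linear in the number $m$ of modes or logarithmic in the number $L+1$ of levels. In this paper, we ask what this power is for a given instance. Suppose that the modes are well separated, that one of them dominates at each level, and that the others have weight of order $q$. Read along the levels, the dominant modes spell a word. We show that, apart from the usual local factors, the gap is $q^{d+O(1)}$ as $q\to0$, where $d$ is a combinatorial invariant of the word that we call its depth. The depth is computable in polynomial time. It is at most $2m$ and at most $\lceil\log_2(L+1)\rceil$, and both bounds are attained. For arbitrary mode weights, the same method gives a lower bound that does not involve $m$ and has the optimal order $L^{-3}$ when the other parameters are fixed.
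\end{abstract}

\section{Introduction}
Markov chain Monte Carlo is the usual way to sample from a density known up to normalization, and it tends to fail when the density has well-separated modes. Parallel tempering addresses this by running chains at $L+1$ temperatures and letting neighboring chains exchange their samples. Its spectral gap depends on how the weights of the $m$ modes change with the temperature. Woodard, Schmidler and Huber \cite{conditions} summarize these changes by a bottleneck ratio $B$ and prove a lower bound proportional to $B^{m+3}$. Lee and Shen \cite{leeshen} replace this factor by $B^{O(\log L)}$. They also give one instance with a logarithmic exponent, for a chain that cannot change modes even at the hottest level. More recent bounds treat low-temperature Gibbs measures \cite{son} or are expressed through the partition function \cite{rudzis}. To our knowledge, \cite{conditions,leeshen} remain the best general bounds in terms of the mode weights.

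The exponents $m$ and $\log L$ look unrelated, and both describe a worst case. In this paper, we ask: \emph{which feature of an instance determines its exponent?} We answer this when each level has a dominant mode. This is the regime of the example in \cite{leeshen}, and an idealization of the temperature chaos that slows down simulations of spin glasses \cite{chaos}. The answer is the \emph{depth} $d$ of the word spelled by the dominant modes. Up to an additive constant, $d$ is the number of levels that must be out of their dominant modes at the same time for a sample to pass through the whole ladder. Theorems~\ref{lower} and~\ref{upper} bound the gap from the two sides with exponents $d+O(1)$. They give a necessary and sufficient condition for a polynomial gap in this regime (Corollary~\ref{criterion}). Every word arises from an actual tempered density (Corollary~\ref{every}).

For arbitrary mode weights we do not obtain a formula, but the same path improves the general bound. Theorem~\ref{general} has no dependence on $m$, its exponent is bounded independently of $L$, and its remaining dependence on $L$ is $L^{-3}$, which is optimal.

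\section{Preliminaries}
For a kernel $P$ that is reversible with respect to $\mu$, the spectral gap is
$$\Gap(P)=\inf_{f}\frac{\langle f,(I-P)f\rangle_\mu}{\Var_\mu(f)},$$
and the numerator is the Dirichlet form of $P$. If $P$ is nonnegative definite, the gap controls the rate of convergence to $\mu$. Throughout, $c$ and $C$ denote positive absolute constants.

\paragraph{Parallel tempering.} We are given densities $\pi_0,\dots,\pi_L$ on $\mathcal X$, typically $\pi_i\propto\pi^{\beta_i}$ with $\beta_0<\dots<\beta_L=1$, and a $\pi_i$-reversible kernel $T_i$ for each level $i$. Put $n=L+1\ge2$. The kernel $T$ on $\mathcal X^n$ holds with probability $\frac12$ and otherwise applies $T_i$ at a uniform level $i$. The kernel $Q$ holds with probability $\frac12$ and otherwise attempts a Metropolis swap of a uniform pair of adjacent levels. We take $P_{pt}=\frac12(T+Q)$, which is reversible for $\prod_i\pi_i$.\footnote{The kernel $QTQ$ of \cite{conditions} has the same gap up to a constant factor. Indeed, its Dirichlet form is $\langle f,(I-Q^2)f\rangle+\mathcal E_T(Qf)$. The first term lies between $\mathcal E_Q(f)$ and $2\mathcal E_Q(f)$, and $\mathcal E_T(f-Qf)\le\|f-Qf\|^2\le\mathcal E_Q(f)$.}

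\paragraph{Basic notation.} Fix a partition of $\mathcal X$ into modes $A_1,\dots,A_m$, with weights $p_i(k)=\pi_i(A_k)>0$. Recording the mode at each level gives $\lambda\in[m]^n$, with stationary law $\overline\pi=\prod_ip_i$. We write $(x,y)\lambda$ for $\lambda$ with levels $x$ and $y$ exchanged, and $\lambda_{[i,k]}$ for $\lambda$ with level $i$ set to $k$. As in \cite{conditions}, $T_i|_{A_k}$ is $T_i$ with moves out of $A_k$ rejected, and $\overline T_i(k,l)=p_i(k)^{-1}\int_{A_k}T_i(\theta,A_l)\,\pi_i(\mathrm d\theta)$.

\paragraph{Important quantities.} The overlap and the bottleneck ratio of \cite{conditions,leeshen} are
$$\phi=\min_{|i-j|=1,\,k}\frac{\int_{A_k}\min\{\pi_i,\pi_j\}}{p_i(k)},\qquad B=\min_k\prod_{i=1}^L\min\Big\{1,\frac{p_{i-1}(k)}{p_i(k)}\Big\}.$$
Given the modes of two adjacent samples, the stationary probability of accepting their swap is at least $\phi^2$. We collect the local factors in
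$$\kappa=\phi^2\sigma g,\qquad \sigma=\min\Big\{1,\min_{i,k}\Gap(T_i|_{A_k})\Big\},\qquad g=\min\{1,\Gap(\overline T_0)\}.$$
In place of $B$ we use a version of the persistence of \cite{torpid},
$$\rho=\min_{i\le j,\;k}\frac{p_i(k)}{p_j(k)}.$$
We have $B\le\rho\le1$, with $\rho=B$ if each sequence $i\mapsto p_i(k)$ is unimodal. Our lower bounds therefore also hold with $B$ in place of $\rho$. When the weights oscillate, $B$ can be exponentially smaller than $\rho$.

Finally, for $1\le i\le L$ let $w_i$ be a mode of largest weight at level $i$, and put
$$w=w_1w_2\cdots w_L,\qquad \varepsilon=\sum_{i=1}^L\big(1-p_i(w_i)\big).$$
In the example of \cite{leeshen}, the letters of $w$ are distinct and $\varepsilon=O(1/L)$.

\paragraph{Depth of a word.} The empty word has depth $0$. For a nonempty word $u$, define
\begin{equation}\label{depth}
d(u)=\min_{u=u_0\,a\,u_1\,a\cdots a\,u_r}\ \max\big\{1+d(u_0),\ 2+d(u_1),\ \dots,\ 2+d(u_{r-1}),\ 1+d(u_r)\big\}.
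\end{equation}
The minimum is over all ways of selecting $r\ge1$ occurrences of a single letter $a$. We call the selected positions \emph{relays}. The pieces $u_s$ may be empty and may contain $a$. Allowing only $r=1$ would give the tree-depth of a path \cite{treedepth}. By a \emph{factor} of a word we mean a contiguous subword.

\begin{lemma}\label{basic}
\begin{enumerate}[label=(\alph*),nosep]
\item If $v$ is a factor of $u$, then $d(v)\le d(u)$.
\item The depth is computable in polynomial time.
\item $d(u)\le\lceil\log_2(|u|+1)\rceil$, with equality if the letters of $u$ are distinct.
\item The largest depth of a word on $m$ letters is $2m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Use induction on $|u|$ and take optimal relays for $u$. If $v$ contains none of them, it is a factor of one piece. Otherwise use the relays that lie in $v$.

(b) By (a), once the first and last relay are chosen, it is optimal to select every occurrence of their letter between them. This leaves $O(|u|^2)$ choices for each of the $O(|u|^2)$ factors, so dynamic programming applies.

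(c) Take a single relay in the middle. If the letters are distinct, only $r=1$ is possible, and this choice is optimal.

(d) Selecting all occurrences of a letter gives $d\le2m$ by induction. For the converse, start from $d(aa)=2$. For $m\ge2$ and each letter $a$, take a word $W_a$ of depth $2m-2$ that avoids $a$, and let $V$ be the concatenation of these words. Relays with letter $a$ leave $W_a$ inside one piece, so $d(V)\ge2m-1$. For relays with letter $a$ in $VVV$, either an end piece contains $V$ or an inner piece contains the middle copy of $W_a$. Hence $d(VVV)\ge2m$.
\end{proof}

The order of the letters matters. The word $1\,2\,1\,3\,1\,4\cdots$ of length $L$ has depth at most $3$, while the same letters in sorted order have depth at least $\log_2L-1$.

\paragraph{Tools for bounding spectral gaps.} For $f:[m]^n\to\mathbb R$, with $\lambda\sim\overline\pi$ and $k\sim p_0$ independent, put
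$$\mathcal Q_i=\EE\big(f((i-1,i)\lambda)-f(\lambda)\big)^2,\qquad \mathcal V=\EE\big(f(\lambda_{[0,k]})-f(\lambda)\big)^2,\qquad \mathcal D(f)=\mathcal V+\sum_{i=1}^L\mathcal Q_i.$$
The first tool is a decomposition bound of the kind used in \cite{conditions,glr}. We prove it directly, which saves a factor of $n$.

\begin{lemma}\label{reduce}
If $R\ge1$ and $\Var_{\overline\pi}(f)\le R\,\mathcal D(f)$ for all $f$, then $\Gap(P_{pt})\ge c\kappa/(nR)$.
\end{lemma}
\begin{proof}
Let $\mathcal E_i$ be the Dirichlet form of $T_i$ acting at level $i$, let $\mathcal S_i$ be that of the Metropolis swap of levels $i-1$ and $i$, and let $\mathcal H$ be the sum of all these forms. The Dirichlet form of $P_{pt}$ is at least $\mathcal H/(4n)$.

Let $M_i$ average the sample at level $i$ over its current mode. The $M_i$ are commuting orthogonal projections, and $\|F-M_iF\|^2\le\mathcal E_i(F)/\sigma$ for every $F$ on $\mathcal X^n$. So $f=M_0\cdots M_LF$ is a function of $\lambda$ with $\|F-f\|^2\le\mathcal H(F)/\sigma$. Each of the forms $\mathcal E_i,\mathcal S_i$ is at most $2\|\cdot\|^2$, and does not increase under averaging over a level on which it does not act. Therefore
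\begin{align*}
\tfrac12g\,\mathcal V&\le\mathcal E_0(f)\le\mathcal E_0(M_0F)\le2\mathcal E_0(F)+4\mathcal E_0(F)/\sigma,\\
\tfrac12\phi^2\mathcal Q_i&\le\mathcal S_i(f)\le\mathcal S_i(M_{i-1}M_iF)\le2\mathcal S_i(F)+4\big(\mathcal E_{i-1}(F)+\mathcal E_i(F)\big)/\sigma.
\end{align*}
Summing gives $\mathcal D(f)\le28\mathcal H(F)/\kappa$. Thus $\Var(F)=\|F-f\|^2+\Var(f)\le29R\,\mathcal H(F)/\kappa$.
\end{proof}

The second tool is a one-dimensional case of the constrained Poincar\'e inequality of Martinelli and Toninelli \cite{mt}. Here $\Var_j$ is the variance in $Y_j$ with the other variables fixed.

\begin{lemma}\label{constrained}
Let $Y_0,\dots,Y_L$ be independent, and let $G_j$ be an event determined by $Y_0,\dots,Y_{j-1}$. If $\sum_j\PP(G_j^c)\le\frac14$, then $\Var(f)\le4\sum_j\EE[\mathbf 1_{G_j}\Var_j(f)]$ for every $f$.
\end{lemma}
\begin{proof}
Let $\EE_j$ integrate out $Y_j$, let $\EE_{<j}$ integrate out $Y_0,\dots,Y_{j-1}$, and put $\Delta_j=f-\EE_jf$. Then $\Var(f)=\sum_j\|\EE_{<j}\Delta_j\|^2$. Splitting $\Delta_j$ over $G_j$ and $G_j^c$ and applying Cauchy--Schwarz gives
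$$\|\EE_{<j}\Delta_j\|^2\le2\,\EE[\mathbf 1_{G_j}\Var_j(f)]+2\,\PP(G_j^c)\|\Delta_j\|^2.$$
Now sum over $j$ and use $\|\Delta_j\|^2\le\Var(f)$.
\end{proof}

\section{Lower Bounds on the Spectral Gap}
This section proves two lower bounds. The first has the depth as its exponent, and the second makes no assumption on the weights.

\begin{theorem}\label{lower}
If $\varepsilon\le\frac12$ and $d=d(w)$, then
$$\Gap(P_{pt})\ge\frac{c\,\kappa\,\rho^{d+2}}{4^d\,n^4}\ge\frac{c\,\kappa\,\rho^{d+2}}{4\,n^6}.$$
\end{theorem}

\begin{theorem}\label{general}
For arbitrary mode weights,
$$\Gap(P_{pt})\ge\frac{\kappa}{n^3}\Big(\frac\rho2\Big)^{C\log\min\{n,\,2/\rho\}}.$$
\end{theorem}

For comparison, the bound of \cite{conditions} has order $\kappa B^{m+3}/(m^3n^4)$, and that of \cite{leeshen} has order $\kappa B^{O(\log L)}/(m^3n^{3+2\log_23})$. The order $n^{-3}$ cannot be improved. Suppose that mode $1$ has weight in $[\frac13,\frac23]$ at every level and that only $T_0$ changes modes. Then $\sum_ii\,\mathbf 1\{\lambda_i=1\}$ has variance of order $n^3$ and changes by at most $1$ in a step.

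Both proofs use canonical paths. Lee and Shen exchange two distant samples by recursing at the midpoint. We allow the recursion to use many intermediate levels at once, provided that they carry the same letter. Shifting samples along such levels is free, because it does not change which letter sits where. This is in the spirit of the moving particle lemma for two species with site disorder \cite{quastel}. Algorithm~\ref{relay} states the procedure. For distinct letters it reduces to the bisection of \cite{leeshen}.

\begin{algorithm}[ht]
\SetAlgoLined
Procedure \textbf{Relay}$(x,y)$, for levels $x<y$ with a word $u$ written on the levels strictly between them\;
\eIf{$y=x+1$}{swap the samples at levels $x$ and $y$\;}{
let $x_1<\dots<x_r$ be relays attaining the minimum in (\ref{depth}), and put $x_0=x$, $x_{r+1}=y$\;
\For{$s=0,1,\dots,r-1,r,r-1,\dots,1,0$}{\textbf{Relay}$(x_s,x_{s+1})$\;}}
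\caption{Exchanging the samples at levels $x$ and $y$.}
\label{relay}
\end{algorithm}

Call a level \emph{inner} if it lies strictly between $x$ and $y$, and call a sample inner if it starts at an inner level. An inner level is \emph{matched} if it holds an inner sample whose starting level has the same letter as its own.

\begin{lemma}\label{path}
\textbf{Relay}$(x,y)$ performs the transposition $(x,y)$ and uses each adjacent swap in $[x,y]$ at most $2^{d(u)}$ times. At every moment, each inner sample is at or below its starting level, and at most $d(u)$ inner levels are unmatched.
\end{lemma}
\begin{proof}
We use induction on $|u|$, the empty word being trivial. The first $r+1$ calls carry the sample from $x$ to $y$ and move the sample from each $x_{s+1}$ down to $x_s$. The remaining calls carry the sample from $y$ on to $x$ and return the relay samples to their starting levels. Each piece $u_s$ is used at most twice and has depth at most $d(u)-1$, which gives the count.

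The sample from a relay $x_{s+1}$ stays in $[x_s,x_{s+1}]$, and the other inner samples are covered by induction. During the call on $(x_s,x_{s+1})$, all other pieces are in their initial state and all other relays hold relay samples. So the unmatched inner levels are at most $d(u_s)$ levels of $u_s$, together with possibly $x_s$ and $x_{s+1}$. For $s=0$ and $s=r$, only one of these two is inner. By (\ref{depth}), the total is at most $d(u)$.
\end{proof}

To use this path for both theorems, we let each letter stand for a distribution on the modes.

\begin{lemma}\label{move}
Let each inner level $i$ carry a probability vector $\nu_i$ with $\tau_i\nu_i\le p_i$ for some $\tau_i\in(0,1]$, and suppose that levels with the same letter carry the same vector. Put $\tau=\prod_i\tau_i$. Let $\xi\in[m]^n$ have independent coordinates, with law $p_y$ at both $x$ and $y$, law $\nu_i$ at inner levels, and law $p_i$ elsewhere. Then
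$$\EE\big(f((x,y)\xi)-f(\xi)\big)^2\le\frac{(y-x)\,4^{d(u)}}{\tau^2\rho^{d(u)+2}}\sum_{x<i\le y}\mathcal Q_i.$$
\end{lemma}
\begin{proof}
Apply \textbf{Relay}$(x,y)$ to $\xi$. The sequence of swaps is deterministic, so the coordinates remain independent. A matched level $i$ has law $\nu_i\le p_i/\tau_i$. There are at most $d(u)+2$ other levels $i$ in $[x,y]$. Each holds either a sample with law $p_y\le p_i/\rho$, or an inner sample from a level $j\ge i$, with law $\nu_j\le p_j/\tau_j\le p_i/(\rho\tau_j)$. Thus every intermediate state has density at most $D=\tau^{-2}\rho^{-d(u)-2}$ with respect to $\overline\pi$, and a swap of levels $i-1$ and $i$ changes $f$ by at most $D\mathcal Q_i$ in mean square. There are at most $(y-x)2^{d(u)}$ swaps, and each $i$ occurs at most $2^{d(u)}$ times. Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $\lambda\sim\overline\pi$ and $\lambda_0'\sim p_0$ be independent, so that $\Var(f)\le\EE(f(\lambda)-f(\lambda_0',w))^2$. We pass from $\lambda$ to $(\lambda_0',w)$ in $n$ stages: replace $\lambda_j$ by $w_j$ for $j=1,\dots,L$ in turn, and then replace $\lambda_0$. Since $\prod_{i\ge1}p_i(w_i)\ge1-\varepsilon\ge\frac12$, the last stage changes $f$ by at most $2\mathcal V$ in mean square.

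For stage $j$, put $u=w_1\cdots w_{j-1}$ and let $k,l\sim p_j$ be independent. Since $l=w_j$ with probability at least $\frac12$, the mean square change in this stage is at most twice that between the two ends of
$$(\lambda_0,u,k,\lambda_{>j})\to(l,u,k,\lambda_{>j})\to(k,u,l,\lambda_{>j})\to(\lambda_0,u,l,\lambda_{>j}).$$
The first and last arrows each contribute at most $2\mathcal V/\rho$, because $p_j\le p_0/\rho$. For the middle arrow, apply Lemma~\ref{move} with $\nu_i$ the point mass at $w_i$ and $\tau_i=p_i(w_i)$. As $\tau\ge\frac12$ and $d(u)\le d$, it contributes at most $4n\,4^d\rho^{-d-2}\sum_i\mathcal Q_i$. So each stage has mean square change at most $24n\,4^d\rho^{-d-2}\mathcal D(f)$. By Cauchy--Schwarz over the stages, Lemma~\ref{reduce} applies with $R=24n^34^d\rho^{-d-2}$. Finally, $4^d\le4n^2$ by Lemma~\ref{basic}(c).
\end{proof}

For Theorem~\ref{general}, the observation is that every instance contains a hidden repeated letter. Each $p_i$ dominates $\rho\,p_L$, so a fraction of order $\rho$ of the levels can be regarded as holding samples of $p_L$. These levels serve as relays, and bisection is needed only between consecutive ones.

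\begin{proof}[Proof of Theorem~\ref{general}]
Put $b=6+\lceil\log_2(1/\rho)\rceil$. Let $\mathcal Q_{x,y}$ be the left side of Lemma~\ref{move} when the inner letters are distinct and $\nu_i=p_i$. With $\ell=y-x$, the depth is $\lceil\log_2\ell\rceil$, so $\mathcal Q_{x,y}\le4\rho^{-3}\ell^{b-3}\sum_{x<i\le y}\mathcal Q_i$. Each $i$ appears for at most $\ell$ pairs at distance $\ell$. Hence
\begin{equation}\label{long}
\sum_{x<y}(y-x)^{-b}\mathcal Q_{x,y}\le8\rho^{-3}\sum_i\mathcal Q_i.
\end{equation}

Write $p_i=\frac\rho2p_L+(1-\frac\rho2)\widetilde p_i$. Generate $\lambda\sim\overline\pi$ by marking each level independently with probability $\rho/2$, and drawing $\lambda_i$ from $p_L$ if $i$ is marked and from $\widetilde p_i$ otherwise. Let $Y_i$ consist of $\lambda_i$ and its mark. For $j\ge1$, let $x_1<\dots<x_r$ be the marked levels strictly between $x_0=0$ and $x_{r+1}=j$, and put $\ell_s=x_{s+1}-x_s$. Let $G_0$ be the sure event, and let
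$$G_j=\Big\{\sum_{s=0}^r\ell_s^b\le Kj\Big\},\qquad K=\min\{n^b,7M\},\qquad M=(8b/\rho)^b.$$
If $K=n^b$, these events always hold. Otherwise, $\sum_s\ell_s^b$ is dominated by a sum of $j$ independent copies of $Z^b$, where $Z$ is geometric with mean $2/\rho$. We have $\EE Z^{4b}\le(4b)!\,(2/\rho)^{4b}\le M^4$. The fourth central moment of the sum is therefore at most $3j^2(2M)^4$, which gives $\PP(G_j^c)\le1/(27j^2)$. In both cases Lemma~\ref{constrained} applies.

Fix $j\ge1$. Obtain $\xi^{r+1}$ from $\lambda$ by redrawing level $0$ from $p_L$. Put $\xi^s=(x_s,x_{s+1})\xi^{s+1}$ for $s=r,\dots,0$, which carries $\lambda_j$ to level $0$. Obtain $\xi^*$ from $\xi^0$ by redrawing level $0$ from $p_0$. Since $\xi^*$ does not depend on $Y_j$,
$$\EE[\mathbf 1_{G_j}\Var_j(f)]\le\EE\big[\mathbf 1_{G_j}(f(\lambda)-f(\xi^*))^2\big].$$
The law of $\xi^0$ is $\overline\pi$ with the factors at levels $0$ and $j$ replaced by $p_j$ and $p_L$. So each of the two redrawing steps changes $f$ by at most $\rho^{-2}\mathcal V$ in mean square. For the exchanges, put $\delta_s=f(\xi^s)-f(\xi^{s+1})$. On $G_j$, Cauchy--Schwarz gives
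$$\Big(\sum_s\delta_s\Big)^2\le Kj\sum_s\ell_s^{-b}\delta_s^2.$$

Fix $0\le x<y\le j$, and consider the law of $\xi^{s+1}$ restricted to the event that $(x_s,x_{s+1})=(x,y)$ for some $s$. After summing over the marks, it is a product measure with the following factors.
\begin{itemize}[nosep]
\item For $x<i<y$, the factor is $(1-\frac\rho2)\widetilde p_i\le p_i$.
\item At $x$ and $y$, the factors are at most $p_L$ and $p_j$ respectively, and both are at most $p_y/\rho$.
\item At $i\in\{0,j\}\setminus\{x,y\}$, the factor is $p_L\le p_i/\rho$. At all other levels it is $p_i$.
\end{itemize}
So the expectation of $\delta_s^2$ on this event is at most $\rho^{-4}\mathcal Q_{x,y}$. By (\ref{long}), $\EE\sum_s\ell_s^{-b}\delta_s^2\le8\rho^{-7}\sum_i\mathcal Q_i$. Altogether,
$$\EE[\mathbf 1_{G_j}\Var_j(f)]\le24Kj\rho^{-7}\mathcal D(f).$$
The term $j=0$ equals $\mathcal V/2$. Lemmas~\ref{constrained} and~\ref{reduce} now give $\Gap(P_{pt})\ge c\kappa\rho^7/(Kn^3)$. Since $\log K=O\big(\log(2/\rho)\log\min\{n,2/\rho\}\big)$, the theorem follows.
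\end{proof}

\section{Matching Upper Bound on the Spectral Gap}
We now show that the exponent in Theorem~\ref{lower} is correct for every word. The upper bounds of \cite{torpid} detect small persistence or small overlap, so they cannot produce a growing exponent. The bound of \cite{leeshen} concerns distinct letters and forbids changes of mode at level $0$. We allow any word and any $T_0$, including exact sampling from $\pi_0$. Some separation of the modes is clearly needed, and we measure it by
$$\eta=\max_{1\le i\le L}\sum_kp_i(k)\big(1-\overline T_i(k,k)\big),$$
the largest stationary probability that a local move at a level other than $0$ changes the mode.

\begin{theorem}\label{upper}
If $0<\varepsilon\le\frac12$ and $d=d(w)$, then
$$\Gap(P_{pt})\le\frac{8\,(\varepsilon^{d-3}+\eta)}{\rho}.$$
\end{theorem}

Together with Theorem~\ref{lower}, this gives the following criterion.

\begin{corollary}\label{criterion}
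Consider instances with $L\to\infty$ in which $\rho,\kappa\ge L^{-O(1)}$, $0<\varepsilon\le L^{-\Omega(1)}$ and $\eta\le L^{-\omega(1)}$. Then $\Gap(P_{pt})\ge L^{-O(1)}$ if and only if $d(w)$ is bounded.
\end{corollary}

Here is the plan of the proof. Call level $i$ a \emph{defect} if $\lambda_i\ne w_i$. We show that nothing can be transported through a word of depth $d$ without about $d$ simultaneous defects. Logarithmic barriers of this type are known for reversible pebbling \cite{bennett,lv}, for the East model \cite{cdg}, and for distinct samples \cite{leeshen}. Following individual samples does not suffice here, because samples in the same mode can replace one another and level $0$ supplies new ones. We follow instead the net flux of each mode across each boundary between levels. With too few defects, one value of the flux remains present somewhere at all times.

We phrase this as a game. Let $I$ be a nonempty interval of levels in $[1,L]$, and write $d(I)$ for the depth of the corresponding factor of $w$. \emph{Cut} $i$ is the boundary between levels $i-1$ and $i$, and the cuts of $I$ are the $|I|+1$ cuts adjacent to its levels. A \emph{position} consists of a set $O\subseteq I$ of \emph{open} levels and, for each cut $i$ of $I$, a \emph{flux} $\Phi_i\in\mathbb Z^m$ with coordinate sum zero. The other levels of $I$ are \emph{closed}. For each $i\in I$ we require
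\begin{enumerate}[label=(P\arabic*),nosep]
\item $\Phi_i=\Phi_{i+1}$ if $i$ is closed;
\item $\Phi_i(a)\ge\Phi_{i+1}(a)$ for every letter $a\ne w_i$.
\end{enumerate}
A \emph{play} is a finite sequence of positions. Each step either opens or closes one level and changes no flux, or keeps $O$ and changes no flux at a cut adjacent to a closed level. A play remains a play when it is reversed in time or restricted to a subinterval of levels or of times.

\begin{lemma}\label{barrier}
Let $h\ge0$ and $d(I)\ge h+1$. Let $I^-$ be the shortest prefix and $I^+$ the shortest suffix of $I$ with depth at least $h$. For every play on $I$ with $|O|\le h$ throughout, there is a vector $\psi$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item at every time, some cut of $I$ has flux $\psi$;
\item whenever $O\subseteq I^-$, the last cut of $I$ has flux $\psi$, and whenever $O\subseteq I^+$, the first cut of $I$ has flux $\psi$.
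\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $h$. If $h=0$, all levels are closed, and the flux is the same at all cuts and all times.

Let $h\ge1$. Let $x$ be the last level of $I^-$ and $y$ the first level of $I^+$. Then $x<y$, since otherwise the single relay $x$ would give $d(I)\le h$. Call a time \emph{low} if $O\subseteq I^-$, \emph{high} if $O\subseteq I^+$, and \emph{special} if it is low or high. The \emph{reading} of a low time is the flux at the last cut, and that of a high time is the flux at the first cut. If a time is both, then $O$ is empty and the readings agree. At a time that is not low, $I^-$ has at most $h-1$ open levels. Likewise, $I^+$ has at most $h-1$ open levels at a time that is not high.

\medskip\noindent\emph{Claim: consecutive special times $s<s'$ have the same reading.}

If both are low, then $I^+$ has at most $h-1$ open levels during $[s,s']$ and none at $s$ or $s'$. By (P1) and the induction hypothesis (i) for $I^+$, the readings agree. The case of two high times is the same. After reversing time if necessary, we may therefore assume that $s$ is low but not high, and $s'$ is high but not low.

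Time $s+1$ is not low, so the step after $s$ opens a level, and $|O|\le h-1$ at time $s$. Similarly $|O|\le h-1$ at time $s'$. Thus the induction hypothesis applies to both $I^-$ and $I^+$ on all of $[s,s']$, and gives vectors $\psi^-$ and $\psi^+$. At time $s$, all cuts from $x+1$ on have flux $\psi^+$. At time $s'$, all cuts up to $y$ have flux $\psi^-$. These vectors are therefore the two readings. Suppose that they differ. Both have sum zero, so there is a letter $a$ with
\begin{equation}\label{less}
\psi^-(a)<\psi^+(a).
\end{equation}

We first find a deep factor that avoids $a$. At time $s$, some cut of $I^-$ has flux $\psi^-$, while its last cut has flux $\psi^+$. By (P2) and (\ref{less}), the letter $a$ occurs in $I^-$. The same argument at time $s'$ shows that it occurs in $I^+$. Take as relays the last $a$ in $I^-$, the first $a$ in $I^+$, and every $a$ between them. The two end pieces have depth at most $h-1$, by the minimality of $I^-$ and $I^+$. Since $d(I)\ge h+1$, formula (\ref{depth}) gives consecutive relays $z<z'$ such that the piece between them has depth at least $h-1$. This piece avoids $a$, and $z<y$ and $z'>x$.

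We next trim this piece. Let $J^-=[x^-,x+1)$ be the shortest suffix of $I^-$, and $J^+=[y,y^+)$ the shortest prefix of $I^+$, with depth at least $h-1$. Both are empty if $h=1$. Put
$$v=\max\{z+1,x^-\},\qquad v'=\min\{z',y^+\},\qquad V=[v,v').$$
Then $v\le v'$, $v\le y$ and $v'\ge x+1$. So $V$ is the whole piece, or contains $J^-$, or contains $J^+$. In each case $V$ avoids $a$ and $d(V)\ge h-1$. Consider two kinds of times in $[s,s']$.
\begin{itemize}
\item \emph{No level $i\ge v'$ is open.} Then the open levels of $I^+$ lie in $J^+$, so the last cut of $I$ has flux $\psi^+$ by (ii) for $I^+$. By (P1), $\Phi_{v'}=\psi^+$. By (P2), $\Phi_i(a)\ge\psi^+(a)$ for all $v\le i\le v'$.
\item \emph{No level $i<v$ is open.} Then the open levels of $I^-$ lie in $J^-$, and in the same way $\Phi_v=\psi^-$. By (P2), $\Phi_i(a)\le\psi^-(a)$ for all $v\le i\le v'$.
\end{itemize}
Time $s$ is of the first kind and $s'$ is of the second. By (\ref{less}), no time is of both kinds. Let $t$ be the last time of the first kind, and let $t'$ be the first time of the second kind after $t$. The step after $t$ opens a level and the step before $t'$ closes one. So $t+1\le t'-1$, and neither step changes any flux.

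During $[t+1,t'-1]$ there is an open level on each side of $V$. Hence $h\ge2$, and $V$ has at most $h-2$ open levels. By the induction hypothesis (i) for $V$, some vector $\chi$ is the flux of a cut of $V$ at time $t+1$ and of a cut of $V$ at time $t'-1$. Then $\psi^+(a)\le\chi(a)\le\psi^-(a)$, contradicting (\ref{less}). This proves the claim.

\medskip
If there is no special time, then (ii) is vacuous and (i) follows from the induction hypothesis for $I^-$. Otherwise let $\psi$ be the common reading, so that (ii) holds. Given any time $t$, let $s$ be a nearest special time, say a low one. Between $s$ and $t$ the interval $I^+$ has at most $h-1$ open levels, and at time $s$ all its cuts have flux $\psi$. By induction, one of its cuts has flux $\psi$ at time $t$. This proves (i).
\end{proof}

We can now exhibit a set of small conductance.

\begin{proof}[Proof of Theorem~\ref{upper}]
The bound is trivial for $d\le3$, so assume $d\ge4$. A constant word has depth at most $2$, so there is a last level $j\ge1$ with $w_j\ne w_L$. Put $I=[1,j-1]$. The single relay $j$ shows that $d\le1+\max\{d(I),2\}$, so $d(I)\ge d-1$.

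Let $S\subseteq[m]^n$ consist of the states that can be reached from a state $(k,w)$, by adjacent swaps and changes at level $0$, without ever having more than $d-4$ defects in $I$. Along such a path define
$$\Phi_i=\sum_{l=i}^L(e_{\lambda_l}-e_{w_l}),\qquad1\le i\le j,$$
where $e_1,\dots,e_m$ are the unit vectors of $\mathbb Z^m$. Then (P2) holds, and (P1) holds provided that all defects in $I$ are open. A change at level $0$ affects no flux, and a swap of levels $i-1$ and $i$ affects only cut $i$. Before each swap, open the levels of $I$ that it involves. After it, close those that are not defects. This turns the path into a play with at most $d-2$ open levels. All fluxes vanish at the start, so by Lemma~\ref{barrier}(i) every state in $S$ has a cut of $I$ with flux zero.

Suppose that $\lambda$ agrees with $w$ on levels $1,\dots,L$, except that $\lambda_j=w_L$. Every cut of $I$ then has flux $e_{w_L}-e_{w_j}\ne0$, so $\lambda\notin S$. Since $p_j(w_L)\ge\rho\,p_L(w_L)\ge\rho/2$, we get $\overline\pi(S^c)\ge\rho/4$. Also $\overline\pi(S)\ge1-\varepsilon\ge\frac12$.

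A step of $P_{pt}$ can leave $S$ only by ending in a state with at least $d-3$ defects, or by a local move that changes the mode at a level $i\ge1$. At stationarity, the first event has probability at most $\varepsilon^{d-3}$ by a union bound, and the second has probability at most $\eta$. So the indicator of $\{\lambda\in S\}$ has Dirichlet form at most $\varepsilon^{d-3}+\eta$ and variance at least $\rho/8$.
\end{proof}

\paragraph{Construction.} It remains to check that every word comes from tempering a single density. We adapt the construction of \cite{leeshen}. Given $w\in[m]^L$ with $m\ge2$, put $w_0=w_1$ and take $0<q\le1/(8mn)$. Let $\mathcal X\subset\mathbb R$ be a union of disjoint intervals $X_{k,r}$, for $k\in[m]$ and $0\le r\le L$, with lengths $q^{r^2+\mathbf 1\{k\ne w_r\}}$. Let $\pi\propto q^{-2Lr}$ on $X_{k,r}$, let $A_k=\bigcup_rX_{k,r}$, and let $\beta_i=i/L$. The kernel $T_0$ samples exactly from $\pi_0$, and for $i\ge1$ the kernel $T_i$ samples exactly from $\pi_i$ within the current mode.

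\begin{corollary}\label{every}
This instance has dominant word $w$. With $d=d(w)$, it satisfies
$$c\,n^{-7}q^{d+4}\le\Gap(P_{pt})\le16\,(4mL)^{d-3}\,q^{d-4}.$$
\end{corollary}
\begin{proof}
Completing the square gives $\pi_i(X_{k,r})=q^{(i-r)^2+\mathbf 1\{k\ne w_r\}}/Z_i$. Since $\sum_{r\ne i}q^{(i-r)^2}\le3q$, we have $1\le Z_i\le(1+3q)(1+mq)\le2$, and $q/2\le p_i(k)\le4q$ for $k\ne w_i$. Hence $\rho\ge q/2$ and $\varepsilon\le4mLq<\frac12$. The interval $X_{k,i}$ carries at least a quarter of $\pi_i(A_k)$, and $\pi_{i\pm1}\ge\frac q2\pi_i$ on it. So $\phi\ge q/8$. Finally, $\sigma=g=1$ and $\eta=0$. Apply Theorems~\ref{lower} and~\ref{upper}, using $8^d\le8n^3$. For $d\le3$ the stated upper bound exceeds $1$.
\end{proof}

Thus the exponent of $q$, as $q\to0$, is within $4$ of the depth. We note three cases.
\begin{itemize}
\item For distinct letters, $B$ has order $q$, and the gap is $B^{\log_2L+O(1)}$. This identifies the constant in the exponent for the word studied in \cite{leeshen}.
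\item For the words of Lemma~\ref{basic}(d), the gap is $\rho^{2m+O(1)}$. In particular, the bound of \cite{conditions} would be false for large $m$ with $\rho$ in place of $B$.
\item For distinct letters with $m=L$ and $q=L^{-3}$, the gap is $\exp(-\Theta(\log^2(1/\rho)))$, while $\kappa$ and $1/n$ are polynomial in $\rho$. So the dependence on $\rho$ in Theorem~\ref{general} is optimal up to the constant $C$. The East model obeys a law of the same form \cite{ad}.
\end{itemize}

\paragraph{Symmetric modes.} Theorems~\ref{lower} and~\ref{upper} also apply when a fixed group of modes shares the weight, as happens under a symmetry. Suppose that $p_i\ge(1-\varepsilon_i)\nu_{w_i}$ for $i\ge1$, where the $\nu_a$ are probability vectors with disjoint supports, and put $\varepsilon=\sum_i\varepsilon_i$. In the proof of Theorem~\ref{lower}, draw the replacement at level $j$ independently from $\nu_{w_j}$, which Lemma~\ref{move} allows. For Theorem~\ref{upper}, merge the modes in each support, which neither decreases $\rho$ nor increases $\eta$.

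\section{Conclusion and Future Directions}
When each level has a dominant mode, the exponent in the spectral gap of parallel tempering is the depth of the word of dominant modes. The exponents of order $m$ and $\log L$ in earlier work correspond to two upper bounds on this one quantity. Several questions remain. First, our two bounds agree up to an additive constant in the exponent only when the minority weights have a common order. If $p_i(k)\asymp q^{E_{ik}}$ for a general matrix $E$, we do not know whether the exponent obeys a weighted form of (\ref{depth}), or whether it can be computed in polynomial time. Second, the bounds in Corollary~\ref{every} differ by a factor $(mL)^{O(d)}$. Removing it would require counting the states near the top of the barrier. Finally, without dominant modes, Theorem~\ref{general} is sharp only in the worst case, and a formula for each instance is still missing.

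\end{document}
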